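# Two-Sided Data Integration for Policy Evaluation: A Square-Root Law for Learning the Weight Function

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how closely an estimator can track the best covariate-dependent combination of experimental and historical control data in an A/B test. The mean squared error (MSE) bound of Wu et al. [1] for pessimistic weight learning is at least of the order of the experiment-only variance. If the best weight reduces the MSE by a factor $\rho$, that bound therefore exceeds the oracle MSE by a factor of order at least $\rho$. We replace weight selection by a game between an optimist and a pessimist, whose selection errors cancel on average. For one-signed posterior shifts and a weight class of complexity $D$ that is closed under maxima, the factor falls to $\log\rho+\sqrt{D\log(1+\rho^2/D)}$. The estimator needs only third moments and no sample splitting. We show that this factor is minimax optimal for every finite class of binary weights that is closed under maxima and contains both constant weights, with $D$ its VC dimension. The result fails if either closure or the sign condition is dropped.

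## 1 Introduction

Online experiments are short, whereas records collected under the control policy are often plentiful. Using these records can reduce the variance of an average treatment effect (ATE) estimator, particularly when few experimental units receive the control. It also introduces bias in contexts where the reward function has changed. A covariate-dependent weight lets the analyst use the records in some contexts and discard them in others.

The difficulty is to learn this weight. Wu et al. [1] minimize an upper confidence bound on the MSE over a class $\mathcal W$. Their Theorem 1 states that, with sample splitting, bounded estimates and coverage level $1-\alpha_0$, the resulting MSE is at most

$$\mathbb E\,\widehat{\mathrm{bias}}_U^2(w)+\mathbb E\,\widehat{\mathrm{Var}}_U(w)+O(\alpha_0B^2)\qquad\text{for every }w\in\mathcal W.\tag{1}$$

Here $B$ bounds the ATE and its estimate. The bias is estimated by comparison with the experiment-only estimator, so (1) inherits the variance of that estimator. This paper determines how much of this loss can be avoided.

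**Methodologically**, we propose a two-sided estimator. Two players each pay a variance penalty to discard historical data, one to raise the estimate and the other to lower it. We average the values of the game under the two orders of play.

**Theoretically**, we prove an oracle inequality whose main error term scales with the variance of the comparator $w$. For classes closed under maxima, its multiplier grows with the *square root* of the complexity. Standard adaptive methods, which control the noise uniformly over the class, give a multiplier linear in the complexity. We also prove matching lower bounds; see Table 1.

Table 1: Guaranteed ratio to the oracle MSE, up to constants, for one-signed shifts and large samples. The best weight reduces the MSE by a factor of at most $\rho$. The second row assumes abundant historical data, as in Proposition 1(iii).

| Weight class | Bound (1) | Uniform noise control | Proposed | Lower bound matches for |
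|---|---|---|---|---|
| $M$ arbitrary weights | at least $\rho$ | $\min\{\rho,\log(M\rho)\}$ | $\min\{\rho,\log(M\rho)\}$ | the worst class |
| Binary, closed under maxima, VC dimension $d$ | at least $\rho$ | $\min\{\rho,d+\log\rho\}$ | $\log\rho+\sqrt{d\log(1+\rho^2/d)}$ | every class |

## 2 Related work

**Data integration.** Li et al. [2] introduced pessimistic selection of a constant weight, and Wu et al. [1] extended it to weight functions. The cost of an unknown bias is studied in [3, 4]. Yao and Yin [5] compute minimax adaptive rules for discrepancies in reproducing kernel Hilbert space balls. Chakraborty and Maity [6] show that adaptation to two unordered sources can cost the entire oracle gain, which parallels our Theorem 2(iii). Our question is how the cost depends on the weight class.

**Adaptive estimation of linear functionals.** We use Lepski's principle [7] to choose a tuning parameter. Comparing two candidates through a third that combines them is the idea of Goldenshluger and Lepski [8]; see also [9]. These methods use penalties that dominate the noise uniformly. The linear factor in Table 1 is what that argument gives, and we do not claim it as new for Gaussian noise.

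The closest precedent for the square root is due to Collier et al. [11]. They show that the adaptive rate for the sum of a $k$-sparse vector of $K$ standard Gaussian means is $k^2\log(1+K\log K/k^2)$. Its ratio to the risk $k$ under a known support peaks at order $\sqrt{K\log K}$. Xie and Huang [12] treat unequal loadings. Both papers threshold independent coordinates, which corresponds to the class of all binary weights on $K$ contexts. We show that closure under maxima alone produces the square root, with the complexity of the class in place of $K$.

**Proof techniques.** Our lower bounds use the constrained risk inequality [14] with mixtures over subsets, as in [10, 11, 15]. The conflict between accuracy at one point and worst-case risk goes back to Bickel [13]. Our Gaussian approximation is the soft-max Lindeberg method [16]. Our entropy bound combines spanning sets [17], Clarkson–Shor sampling [18] and Dudley's packing argument [19].

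## 3 Two-sided data integration

We first recall the weighted estimators of [1], and then build our estimator from them.

### 3.1 Baseline estimators

We observe two independent i.i.d. samples of context-action-reward triplets $(S,A,R)$. There are $n$ experimental triplets, and $N$ historical triplets with $A=0$. Let $r^{(e)}$ and $r^{(h)}$ be their reward functions. The ATE and the posterior shift are

$$\theta=\mathbb E[r^{(e)}(1,S^{(e)})-r^{(e)}(0,S^{(e)})],\qquad b(s)=r^{(h)}(0,s)-r^{(e)}(0,s).$$

Let $\pi$ be the propensity score and $\mu$ the ratio of the experimental to the historical context density. Fix working reward functions $\tilde r^{(e)},\tilde r^{(h)}$. For a weight function $w$ with values in $[0,1]$, put

$$\psi_a=\tilde r^{(e)}(a,S)+\frac{\mathbb I(A=a)}{\pi(a|S)}\{R-\tilde r^{(e)}(a,S)\},$$

$$Z^{(e)}(w)=\psi_1-w(S)\psi_0-\{1-w(S)\}\tilde r^{(h)}(S),\qquad Z^{(h)}(w)=\{1-w(S)\}\mu(S)\{R-\tilde r^{(h)}(S)\}.$$

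The weighted doubly robust (DR) estimator is

$$\widehat{\mathrm{ATE}}(w)=\frac1n\sum_iZ_i^{(e)}(w)-\frac1N\sum_iZ_i^{(h)}(w).$$

Zero working functions give the importance sampling (IS) version. The weight $w=1$ gives the experimental-data-only estimator, EDO, whose variance we denote by $\sigma^2$. We write $\mathrm{bias}(w)$, $\mathrm{Var}(w)$ and $\mathrm{MSE}(w)$ for the full-sample quantities.

Let $Y_i(w)=\{Z_i^{(e)}(w)-\theta\}/n$ for experimental observations and $Y_i(w)=-Z_i^{(h)}(w)/N$ for historical ones. Then $\widehat{\mathrm{ATE}}(w)=\theta+\sum_iY_i(w)$. Define the variance proxy $V(w)=\sum_i\mathbb EY_i(w)^2$.

Write $v\vee v'$ for the pointwise maximum of two weights. Each $Y_i(v\vee v')$ equals $Y_i(v)$ or $Y_i(v')$, so

$$\mathrm{Var}(w)\le V(w),\qquad V(1)=\sigma^2,\qquad V(v\vee v')\le V(v)+V(v').\tag{2}$$

We estimate $V$ and $\sigma^2$ by

$$\widehat V(w)=\frac1{n^2}\sum_i\{Z_i^{(e)}(w)-\mathrm{EDO}\}^2+\frac1{N^2}\sum_iZ_i^{(h)}(w)^2,\qquad\widehat\sigma^2=\widehat V(1).$$

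### 3.2 A two-sided estimator for data integration

Let $\mathcal W$ be a class of $M<\infty$ weights that contains $1$. Call it **max-closed** if $v\vee v'\in\mathcal W$ whenever $v,v'\in\mathcal W$. In words, any two permitted rules for discarding historical data may be applied together. Examples on a finite context space, with weights on a finite grid, include all weights, monotone weights and Lipschitz weights. Rules that borrow only inside an axis-parallel box are also max-closed.

For $h>0$, define

$$\Phi_h(v,v')=\widehat{\mathrm{ATE}}(v\vee v')-\frac{\widehat V(v)}h+\frac{\widehat V(v')}h,$$

$$T(h)=\frac12\Big\{\max_{v\in\mathcal W}\min_{v'\in\mathcal W}\Phi_h(v,v')+\min_{v'\in\mathcal W}\max_{v\in\mathcal W}\Phi_h(v,v')\Big\}.\tag{3}$$

The optimist chooses $v$ and the pessimist chooses $v'$. For max-closed classes, our penalty is too small to stop them from fitting noise. The two resulting errors cancel in expectation under Gaussian noise, and only their fluctuation remains.

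The inputs are a tolerance $\alpha\in(0,1]$ and a complexity bound $D\ge1$, specified in Section 4. Put $\ell=\log(e/\alpha)$ and

$$\Lambda=\ell+\sqrt{D\ell}\ \text{ for a max-closed class},\qquad\Lambda=\ell+D\ \text{ for a general class}.$$

Let $\lambda_j=2^{-j}\sqrt{2\log(1/\alpha)}$, and let $J$ be the least $j\ge0$ with $\lambda_j\le\sqrt\alpha$. The estimator $\widehat\theta$ is computed as follows, with $\kappa$ a universal constant.

1. Set $T_0=\mathrm{EDO}$ and $T_j=T(\lambda_j\widehat\sigma/(\kappa\Lambda))$ for $1\le j\le J$.
2. Start from $T_J$ and project successively onto $[T_j-\lambda_j\widehat\sigma,\,T_j+\lambda_j\widehat\sigma]$ for $j=J-1,\dots,0$. Call the result $\widetilde\theta$. If $\widehat\sigma=0$, skip the games and set $\widetilde\theta=\mathrm{EDO}$.
3. Return EDO if $|\widehat{\mathrm{ATE}}(w)-\mathrm{EDO}|>2\lambda_0\widehat\sigma$ for every $w\in\mathcal W\setminus\{1\}$. Otherwise return $\widetilde\theta$.

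## 4 Statistical properties and analytical comparisons

We first bound the MSE, then show that the bound is optimal, and finally compare it with the alternatives. Throughout, $c$ and $C$ are positive universal constants, and $\asymp$ denotes equality up to such constants.

**Assumption 1** (Moments). *EDO is unbiased, $\sigma>0$, and $\tau=(\sum_i\mathbb EH_i^3)^{1/3}$ is finite, where $H_i=\max\{|Y_i(0)|,|Y_i(1)|\}$.*

Let $\mathcal U=\{v\vee v':v,v'\in\mathcal W\}$. Let $G$ be a centered Gaussian vector with the same covariance as $(\widehat{\mathrm{ATE}}(u))_{u\in\mathcal U}$.

**Assumption 2** (Complexity). *For all $t>0$, $\mathbb E\max\{|G(u)|:u\in\mathcal U,\,V(u)\le t\}\le\sqrt{Dt}$, where an empty maximum is zero.*

This assumption only specifies a valid input $D$.

**Proposition 1** (Valid complexities). *Assumption 2 holds in each of the following cases.*

*(i) $D=2\log(2M^2)$.*

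*(ii) $D=K+1$, if all weights are constant on the cells of one partition with $K$ cells.*

*(iii) $D=Cd$, if $\mathcal W$ is max-closed, contains $0$, has pseudo-dimension $d$, and satisfies $V(0)\le2\min_{w\in\mathcal W}V(w)$.*

The pseudo-dimension is the VC dimension of the subgraphs, and equals the usual VC dimension for binary weights. The last condition in (iii) says that full borrowing nearly minimizes the variance proxy, as is typical with abundant historical data.

We measure bias by $\mathrm{bias}^+(w)=\max_{v\in\mathcal W}|\mathrm{bias}(w\vee v)|$. Since $\mathrm{bias}(w)=-\mathbb E[\{1-w(S^{(e)})\}b(S^{(e)})]$, we have

$$|\mathrm{bias}(w)|\le\mathrm{bias}^+(w)\le\mathbb E[\{1-w(S^{(e)})\}|b(S^{(e)})|].$$

Both inequalities are equalities if $b$ is **one-signed**, meaning $b\ge0$ everywhere or $b\le0$ everywhere. The sign need not be known. Corollary 4 of [1] imposes the strict version of this condition.

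**Theorem 1** (MSE of the two-sided estimator). *There are universal constants $\kappa$ and $C$ such that, under Assumptions 1 and 2, for every $w\in\mathcal W$,*

$$\mathrm{MSE}(\widehat\theta)^{1/2}\le\mathrm{bias}^+(w)+C\big\{\sqrt{\Lambda V(w)}+\sqrt\alpha\,\sigma+\varepsilon\big\}.\tag{4}$$

*Here $\varepsilon=\chi\Lambda\alpha^{-1/2}\log^{3/2}(eM)\,\tau$ and $\chi=\max_{v\in\mathcal W}V(v)/\sigma^2$. Moreover, whatever the distribution of the historical data,*

$$\mathrm{MSE}(\widehat\theta)^{1/2}\le\big\{1+\sqrt{2\log(1/\alpha)}\big\}\sigma.\tag{5}$$

Theorem 1 places no restriction on the sign or size of the shift. The term $\alpha_0B^2$ in (1) is replaced by $\alpha\sigma^2$, so $\alpha$ need not shrink with $n$. The term $\varepsilon$ is of lower order. For fixed $M,D,\alpha$, bounded $\chi$, bounded third moments and $N\ge n$, it is $O(n^{-2/3})$.

**Corollary 1** (Oracle factor). *Let Assumptions 1 and 2 hold and let $b$ be one-signed. Suppose that, for some $c_0\ge1$ and $\rho\ge2$,*

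$$V(w)\le c_0\mathrm{MSE}(w)\quad\text{and}\quad\sigma^2\le\rho\,\mathrm{MSE}(w)\qquad\text{for all }w\in\mathcal W.$$

*Take $\alpha=\min(1,\sqrt D/\rho)$ for a max-closed class and $\alpha=\min(1,D/\rho)$ for a general class. If $\varepsilon^2\le\sigma^2/\rho$, then*

$$\frac{\mathrm{MSE}(\widehat\theta)}{\min_{w\in\mathcal W}\mathrm{MSE}(w)}\le Cc_0\times\begin{cases}\log\rho+\sqrt{D\log(1+\rho^2/D)}&\text{for a max-closed class},\\ \min\{\rho,\,D+\log\rho\}&\text{for a general class}.\end{cases}$$

For DR with a correct historical reward function, $V(w)=\mathrm{Var}(w)+\mathrm{bias}^2(w)/n$, so $c_0=1$. For IS with reward functions bounded by $r_{\max}$ and $N\ge n$, we have $V(w)\le\mathrm{Var}(w)+2r_{\max}^2/n$. One may then take $c_0=1+2r_{\max}^2/\sigma_1^2$, where $\sigma_1^2$ is a lower bound on the conditional variance of treated rewards.

The next corollary covers the moderate and large shifts of [1]. Its benchmark is the full-sample EDO, whose variance is half that of the sample-split benchmark used there.

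**Corollary 2** (Moderate and large shifts). *Fix $M$ and $\alpha$. Along a sequence of problems satisfying Assumption 1, suppose that $\tau/\sigma\to0$ and $|\mathrm{bias}(w)|/\{\sigma+\mathrm{Var}(w)^{1/2}\}\to\infty$ for every $w\in\mathcal W\setminus\{1\}$. Then $\mathrm{MSE}(\widehat\theta)/\mathrm{MSE}(\mathrm{EDO})\to1$.*

To state the lower bounds, let $\mathcal G_\rho$ be the following family of problems.

- The two datasets share an arbitrary context distribution, and $\pi=1/2$.
- Treated and historical rewards are $\mathcal N(0,4/\rho)$ in every context.
- Experimental control rewards are $\mathcal N(-b(S),1)$ with $|b|\le1$.

Let $\mathcal G_\rho^+$ be the subfamily with $b\ge0$. With IS weighted estimators, define the best possible oracle factor

$$\Gamma^*(\mathcal W,\mathcal G)=\inf_{\check\theta}\sup_{\mathcal G}\frac{\mathrm{MSE}(\check\theta)}{\min_{w\in\mathcal W}\mathrm{MSE}(w)},$$

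where the infimum is over all estimators.

**Theorem 2** (Optimality). *Let $\rho\ge2$, $M\ge2$, $\alpha\in(0,1]$ and $N\ge n\ge n_0(\rho,M,\alpha)$.*

*(i) For every max-closed class of at most $M$ binary weights that contains $0$ and $1$ and has VC dimension $d$,*

$$\Gamma^*(\mathcal W,\mathcal G_\rho^+)\asymp\log\rho+\sqrt{d\log(1+\rho^2/d)}.$$

*(ii) The supremum of $\Gamma^*(\mathcal W,\mathcal G_\rho^+)$ over all classes of at most $M$ weights containing $1$ is of order $\min\{\rho,\log(M\rho)\}$.*

*(iii) There is a max-closed class of three weights on two contexts with $\Gamma^*(\mathcal W,\mathcal G_\rho)\asymp\rho$.*

*(iv) In $\mathcal G_\rho^+$, any estimator with MSE at most $\alpha\sigma^2$ at $b=0$ has root MSE at least $\{\sqrt{\log(1/\alpha)}/3-1\}\sigma$ at some constant shift.*

Part (ii) shows that the square root is unavailable for general classes. Part (iii) shows that $\mathrm{bias}^+$ cannot be replaced by $|\mathrm{bias}|$ in (4). Part (iv) shows that the logarithm in (5) is necessary.

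We now compare the guarantees.

- **Pessimistic selection.** The bounds used in the corollaries of [1] satisfy $\widehat{\mathrm{bias}}_U(w)\ge|\widehat{\mathrm{ATE}}(w)-\mathrm{EDO}|$ and $\widehat{\mathrm{Var}}_U(w)\ge0$. With variances computed on half of the sample, (1) is therefore at least
$$(1-\alpha_0)\{\mathrm{Var}(\widehat{\mathrm{ATE}}(w)-\mathrm{EDO})+\mathrm{Var}(\widehat{\mathrm{ATE}}(w))\}\ge\tfrac{1-\alpha_0}2\cdot2\sigma^2=(1-\alpha_0)\sigma^2.$$
This holds for every $w$, even without a shift. Our guarantee can be smaller by an unbounded factor. By (5), it is never larger by more than the factor $(1+\lambda_0)^2/(1-\alpha_0)$.
- **Uniform noise control.** At $\rho=D$, the factor $\min\{\rho,D+\log\rho\}$ equals $D$, which EDO already attains. For max-closed classes we obtain $\sqrt{D\log D}$.
- **Contextwise thresholding.** For boxes in $p$ covariates with $g$ levels each, there are $K=g^p$ contexts but $d\le2p$. Under Proposition 1(iii), our factor depends on $\sqrt p$ and not on $g$.

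## Discussion

Learning a weight function can cost much less than estimating the bias of every candidate. For max-closed binary classes, the optimal cost is determined by the VC dimension and the available reduction in MSE. For other classes we have identified only the worst case, and a class-by-class characterization remains open.

# Appendix

## A Proofs of the Theorems and Corollaries

Write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ and

$$\xi(u)=\widehat{\mathrm{ATE}}(u)-\mathbb E\widehat{\mathrm{ATE}}(u),\qquad\delta=\max_{v\in\mathcal W}|\widehat V(v)^{1/2}-V(v)^{1/2}|.$$

Besides symmetrization and the sub-Gaussian maximal inequality, we use three standard facts. In the first two, $Z$ is a standard Gaussian vector and $f$ is $L$-Lipschitz.

- **Gaussian concentration** [20]: $\mathbb P\{f(Z)>\mathbb Ef(Z)+x\}\le e^{-x^2/(2L^2)}$.
- **Maurey–Pisier inequality** [21]: $\|f(Z)-\mathbb Ef(Z)\|_q\le C\sqrt q\,\big\||\nabla f(Z)|\big\|_q$ for $q\ge2$.
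- **Dudley's bound** [20]: the expected maximum of a centered Gaussian vector is at most $C\int_0^\infty\sqrt{\log\mathsf N(x)}\,dx$, where $\mathsf N(x)$ is the covering number of the index set in the $L^2$ distance between coordinates.

### A.1 Proof of Theorem 1

The proof uses Lemmas 2–4 of Section A.2.

By construction, $|\widehat\theta-\mathrm{EDO}|\le\lambda_0\widehat\sigma$. Since $\mathbb E\widehat\sigma^2\le\sigma^2$, this proves (5), and (5) implies (4) for $w=1$.

Fix $w\ne1$ and put $B_w=\mathrm{bias}^+(w)$. Let $\Psi(x,V)$ be the output of the first two steps of the algorithm when $x\in\mathbb R^{\mathcal U}$ replaces $\widehat{\mathrm{ATE}}$ and $V$ replaces $\widehat V$. Put $r_j=\lambda_j\sigma$ and $h_j=r_j/(\kappa\Lambda)$. Expanding the nested projections gives

$$\Psi=\max_{0\le j\le J}\min\Big\{T_j-r_j\mathbb I(j<J),\ \min_{k<j}(T_k+r_k)\Big\}.\tag{6}$$

**Step 1: Gaussian noise and known $V$.** Let $x=\theta+\mathrm{bias}+G$ and $X_k=(|T_k-\theta|-B_w)_+$.

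At stage $j$, the current value lies within $r_j$ of $T_j$. Projecting a point $y$ onto $[T_k-r_k,T_k+r_k]$ leaves an error of at most $\max\{|y-\theta|,(|T_k-\theta|-r_k)_+\}$. Hence, for each $j$,

$$(|\Psi-\theta|-B_w)_+\le2r_j+\max_{k\le j}(X_k-r_k)_+.\tag{7}$$

For $k=0$, we have $T_0-\theta=G(1)$. With $\phi$ the standard normal density,

$$\mathbb E(|G(1)|-r_0)_+^2=2\sigma^2\int_0^\infty t^2\phi(t+\lambda_0)\,dt\le\sigma^2e^{-\lambda_0^2/2}=\alpha\sigma^2.\tag{8}$$

For $k\ge1$, Lemma 2 with $q=4\ell$ gives

$$\|X_k\|_q\le a_k:=C_1\{4\Lambda h_k+V(w)/h_k\}.$$

Set $\kappa=4eC_1$, so that $ea_k=r_k+eC_1V(w)/h_k$. Since $\mathbb E(X_k-ea_k)_+^2\le\mathbb EX_k^q/(ea_k)^{q-2}$,

$$\sum_{k=1}^j\|(X_k-ea_k)_+\|_2\le e^{-2\ell}\sum_{k=1}^jea_k\le\sqrt\alpha\,\sigma+CV(w)/h_j.$$

Also, $(X_k-r_k)_+\le eC_1V(w)/h_j+(X_k-ea_k)_+$ for $1\le k\le j$. Substituting into (7),

$$\|(|\Psi-\theta|-B_w)_+\|_2\le2r_j+2\sqrt\alpha\,\sigma+C\Lambda V(w)/r_j,$$

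where the last term is absent for $j=0$.

Choose the largest $j\le J$ with $r_j\ge\sqrt{\Lambda V(w)}$, or $j=0$ if there is none. Then $r_j\le\max\{2\sqrt{\Lambda V(w)},\sqrt\alpha\,\sigma\}$, so

$$\|(|\Psi-\theta|-B_w)_+\|_2\le C\sqrt{\Lambda V(w)}+4\sqrt\alpha\,\sigma.\tag{9}$$

**Step 2: The actual noise.** By (3) and (6), $(|\Psi-\theta|-B_w)_+$ is a function of the noise of the type in Lemma 3, with $W=M+J+2$. So is $(|G(1)|-r_0)_+$. Since $J\le C\ell\le C\Lambda$, replacing $G$ by $\xi$ increases their $L^2$ norms by at most $C\varepsilon$.

**Step 3: The estimated proxy.** We claim that

$$|\widetilde\theta-\Psi(\widehat{\mathrm{ATE}},V)|\le C\chi\Lambda\alpha^{-1/2}\delta.\tag{10}$$

The two values lie within $\lambda_0\widehat\sigma$ and $\lambda_0\sigma$ of EDO, and $|\widehat\sigma-\sigma|\le\delta$. If $\delta>\sigma/2$, they therefore differ by at most $5\lambda_0\delta$.

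If $\delta\le\sigma/2$, then

$$\Big|\frac{\widehat V(v)}{\widehat\sigma}-\frac{V(v)}\sigma\Big|\le\frac{2\delta\{2V(v)^{1/2}+\delta\}}\sigma+\frac{2\delta V(v)}{\sigma^2}\le7\chi\delta.$$

As $\lambda_j>\sqrt\alpha/2$ for $1\le j\le J$, each penalty changes by at most $14\kappa\chi\Lambda\alpha^{-1/2}\delta$. Each radius changes by at most $\lambda_0\delta$. Maxima and minima are 1-Lipschitz in the supremum norm, so (10) follows.

Define $X=(|\widetilde\theta-\theta|-B_w)_+$ and $X'=(|\mathrm{EDO}-\theta|-\lambda_0\widehat\sigma)_+$. Combining (8)–(10), Step 2 and Lemma 4 gives

$$\|X\|_2+\|X'\|_2\le C\{\sqrt{\Lambda V(w)}+\sqrt\alpha\,\sigma+\varepsilon\}.$$

**Step 4: The final switch.** If the third step of the algorithm switches to EDO, then

$$2\lambda_0\widehat\sigma<|\widehat{\mathrm{ATE}}(w)-\theta|+|\mathrm{EDO}-\theta|.$$

This implies $|\mathrm{EDO}-\theta|\le|\widehat{\mathrm{ATE}}(w)-\theta|+2X'$. Whether or not the switch occurs,

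$$|\widehat\theta-\theta|\le B_w+X+|\xi(w)|+2X'.$$

Taking $L^2$ norms and using $\|\xi(w)\|_2^2\le V(w)$ proves (4). $\square$

### A.2 Supporting Lemmas

**Lemma 1** (Penalized noise). *Under Assumption 2, $\Xi=\max_{u\in\mathcal U}\{|G(u)|-V(u)/4\}_+$ satisfies $\|\Xi\|_q\le C(D+q)$ for $q\ge1$.*

*Proof.* If $\Xi>x$, then for some integer $k\ge0$,

$$\max\{|G(u)|:V(u)\le2^{k+1}x\}>2^kx/4.$$

For $x\ge128D$, the left side has mean at most $2^kx/8$. By Gaussian concentration and (2), this event has probability at most $\exp(-2^kx/256)$. Thus $\mathbb P(\Xi>x)\le Ce^{-x/256}$ for $x\ge128D$. Integrating the tail proves the claim. $\square$

**Lemma 2** (Value of the game). *Let $T$ be (3) computed from $x=\theta+\mathrm{bias}+G$ and $V$. Under Assumption 2, for all $w\in\mathcal W$, $h>0$ and $q\ge2$,*

$$\|(|T-\theta|-B_w)_+\|_q\le C_1\{h(q+D)+V(w)/h\},$$

*where $C_1$ is universal. If $\mathcal W$ is max-closed, $q+D$ can be replaced by $q+\sqrt{Dq}$.*

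*Proof.* Dividing $x$ by $h$ and $V$ by $h^2$ preserves Assumption 2, so take $h=1$. Put $a=V(w)$ and

$$F(x)=\max_v\min_{v'}\{x(v\vee v')-V(v)+V(v')\}.$$

Then $T=\{F(x)-F(-x)\}/2$.

*General classes.* By (2), $|G(w\vee v)|\le\Xi+\{a+V(v)\}/4$. Choosing $v=w$ bounds $F(x)$ from below, and choosing $v'=w$ bounds it from above. Together these give

$$|F(x)-\theta|\le B_w+\Xi+5a/4.$$

The same bound holds for $|F(-x)+\theta|$. Lemma 1 gives the first claim.

*Max-closed classes: removing the bias.* Consider the game in which $w$ is imposed at no charge:

$$F_w(x)=\max_v\min_{v'}\{x(w\vee v\vee v')-V(v)+V(v')\}.$$

Closure allows us to restrict the maximizer in $F$ to moves of the form $w\vee v$. With (2), this gives $F\ge F_w-a$. Restricting the minimizer to moves $w\vee v'$ gives $F\le F_w+a$.

Every coordinate used by $F_w$ has bias at most $B_w$ in absolute value. Hence

$$|T-\theta|\le B_w+a+\tfrac12|F_w(G)-F_w(-G)|.$$

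Since $G$ and $-G$ have the same law, the two terms in the difference have the same mean. Therefore

$$\|(|T-\theta|-B_w)_+\|_q\le a+\|F_w(G)-\mathbb EF_w(G)\|_q.\tag{11}$$

*Max-closed classes: bounding the fluctuation.* Let $v$ attain the maximum in $F_w(G)$, and let $v'$ be a best reply to it. Put $y=V(v)$ and $y'=V(v')$. Comparison with the opening move $w$ and with the reply $w$ gives

$$-\Xi-\tfrac54a\le F_w(G)\le\Xi+\tfrac54a-\tfrac34y.$$

It follows that $y\le4(\Xi+a)$. In addition,

$$F_w(G)=G(w\vee v\vee v')-y+y'\ge-\Xi-\tfrac14a-\tfrac54y+\tfrac34y'.$$

Together with the preceding upper bound, this yields $y'\le6(\Xi+a)$.

Represent $G$ as a linear function of a standard Gaussian vector $Z$. Then $F_w(G)$ is a Lipschitz, piecewise affine function of $Z$. Almost everywhere, its gradient is that of $G(w\vee v\vee v')$ for an optimal move $v$ and a best reply $v'$. Consequently,

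$$|\nabla_ZF_w|^2\le V(w\vee v\vee v')\le a+y+y'\le11(\Xi+a).$$

The Maurey–Pisier inequality and Lemma 1 now give

$$\|F_w(G)-\mathbb EF_w(G)\|_q\le C\sqrt{q(D+q+a)}\le C(\sqrt{Dq}+q+a).$$

Substituting into (11) proves the second claim. $\square$

**Lemma 3** (Gaussian approximation). *Let $f:\mathbb R^{\mathcal U}\to\mathbb R$ be built from coordinates and constants in at most six rounds. Each round takes maxima, minima or averages of at most $W$ earlier functions, allowing sign changes and added constants. Under Assumption 1,*

$$\|f(\xi)\|_2\le\|f(G)\|_2+C\log^{3/2}(eMW)\,\tau.$$

*Proof.* Write $\xi=\sum_i\zeta_i$ with $\zeta_i=Y_i-\mathbb EY_i$. Let $g_i$ be centered Gaussian vectors with the covariances of the $\zeta_i$, independent of each other and of the data. Put

$$\gamma^3=\sum_i\mathbb E(|\zeta_i|_\infty^3+|g_i|_\infty^3).$$

Since $|Y_i(u)|\le H_i$ and $|\mathcal U|\le M^2$, the Gaussian maximal inequality gives $\gamma\le C\log^{1/2}(eM)\tau$.

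Replace each $\max_kf_k$ by $\gamma\log\sum_ke^{f_k/\gamma}$, and treat minima in the same way. The resulting function $\bar f$ satisfies $|\bar f-f|\le6\gamma\log W$. Along a line, the first three derivatives of a soft maximum are

$$\langle f_k'\rangle,\qquad\langle f_k''\rangle+\frac{\mathrm{var}(f_k')}\gamma,\qquad\langle f_k'''\rangle+\frac{3\,\mathrm{cov}(f_k',f_k'')}\gamma+\frac{\langle(f_k'-\langle f_k'\rangle)^3\rangle}{\gamma^2},$$

where the moments use probabilities proportional to $e^{f_k/\gamma}$. By induction on the rounds, the $m$th derivative of $\bar f$ in direction $y$ is at most $C|y|_\infty^m\gamma^{1-m}$ in absolute value, for $m\le3$.

Let $\Delta=\bar f(z+y)-\bar f(z)$, and let primes denote derivatives at $z$ in direction $y$. Then

$$|\Delta-\bar f'-\bar f''/2|\le C|y|_\infty^3/\gamma^2,\qquad|\Delta^2-(\bar f')^2|\le C|y|_\infty^3/\gamma.$$

Thus $\bar f(z+y)^2$ differs from a quadratic polynomial in $y$ by at most $C\{|\bar f(z)|+\gamma\}|y|_\infty^3/\gamma^2$.

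Put $U_k=\sum_{i\le k}\zeta_i+\sum_{i>k}g_i$ and $a=\max_k\|\bar f(U_k)\|_2<\infty$. Apply the expansion at $z=U_k-\zeta_k$, with $y=\zeta_k$ and with $y=g_k$. The polynomial terms have equal expectations, and $\mathbb E|\bar f(z)|\le a+\gamma$. Telescoping gives

$$a^2\le\|\bar f(G)\|_2^2+C\gamma(a+\gamma).$$

Hence $a\le\|\bar f(G)\|_2+C\gamma$. Removing the smoothing completes the proof. $\square$

**Lemma 4** (Variance estimation). *Under Assumption 1, $\|\delta\|_2\le C\log^{1/4}(eM)\,\tau$.*

*Proof.* Let $\widetilde V(v)=\sum_iY_i(v)^2$. The Euclidean triangle inequality gives

$$|\widehat V(v)^{1/2}-\widetilde V(v)^{1/2}|\le|\mathrm{EDO}-\theta|/\sqrt n.$$

The right side has $L^2$ norm $\sigma/\sqrt n$. This equals $\|Y_i(1)\|_2\le\tau$ for any experimental index $i$.

Next, $|\widetilde V^{1/2}-V^{1/2}|^2\le|\widetilde V-V|$. Symmetrization and the maximal inequality for Rademacher sums give

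$$\mathbb E\max_v|\widetilde V(v)-V(v)|\le2\sqrt{2\log(2M)}\ \mathbb E\Big(\sum_iH_i^4\Big)^{1/2}\le2\sqrt{2\log(2M)}\,\tau^2.$$

The last step uses $(\sum H_i^4)^{1/2}\le(\sum H_i^3)^{2/3}$ and Jensen's inequality. $\square$

### A.3 Proof of Proposition 1

Part (i) is the Gaussian maximal inequality. In (ii), the covariance of $G$ has rank at most $K+1$. Hence $|G(u)|\le V(u)^{1/2}|Z|$ for a standard Gaussian $Z\in\mathbb R^{K+1}$, which proves the claim. We prove (iii) in three steps.

**Counting.** Let $\mathcal Q$ be a union-closed family on a finite set $\Omega$, containing $\emptyset$ and with VC dimension at most $d$. We claim that, for $k>0$,

$$\#\{Q\in\mathcal Q:|Q|\le k\}\le\{e(1+k/d)\}^d.\tag{12}$$

For $P\subset\Omega$, let $Q(P)$ be the largest member of $\mathcal Q$ disjoint from $P$. For $Q\in\mathcal Q$, choose an inclusion-minimal $P_Q\subset\Omega\setminus Q$ with $Q(P_Q)=Q$.

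For $p\in P_Q$, minimality implies that $Q(P_Q\setminus\{p\})$ meets $P_Q$ exactly in $\{p\}$. Unions of these sets shatter $P_Q$, so $|P_Q|\le d$.

Now put each point in $P$ independently with probability $p_0=d/(d+k)$. We have $Q(P)=Q$ whenever $P_Q\subset P\subset\Omega\setminus Q$. Therefore $\sum_Qp_0^d(1-p_0)^{|Q|}\le1$, which implies (12).

**Packing.** Let $\bar\nu$ be a finite measure and $0<x\le1$. Take $L$ members of a union-closed family that contains $\emptyset$ and has VC dimension at most $d$. Suppose they have measure at most $t'$ and pairwise symmetric differences of measure at least $xt'$.

Draw a Poisson sample with intensity $4\log(2L)\bar\nu/(xt')$. It misses some symmetric difference with probability at most $L^2(2L)^{-4}<1/2$. With probability at least $1/2$, the average number of sample points in the $L$ sets is at most $8\log(2L)/x$.

Some sample therefore gives at least $L/2$ distinct traces of size at most $16\log(2L)/x$. By (12), $y=\log(2L)/d$ satisfies $y\le\log(4e)+\log(1+16y/x)$. Hence

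$$\log L\le Cd\log(e/x).\tag{13}$$

**Chaining.** Define a measure on contexts by $\nu(f)=\sum_i\mathbb E[f(S_i)\{Y_i(1)-Y_i(0)\}^2]$. Let $\bar\nu=\nu\otimes2z\,dz$ for $z\in[0,1)$. The subgraphs $Q_u=\{(s,z):z<u(s)\}$ form a union-closed family containing $\emptyset$, and

$$\mathbb E\{G(u)-G(u')\}^2\le\nu((u-u')^2)\le\nu(|u^2-u'^2|)=\bar\nu(Q_u\triangle Q_{u'}).$$

If $V(u)\le t$, then $\bar\nu(Q_u)=\nu(u^2)\le2V(u)+2V(0)\le6t$. Apply (13) with $t'=6t$. Dudley's bound gives

$$\mathbb E\max_{V(u)\le t}|G(u)|\le\sqrt t+C\sqrt t\int_0^1\sqrt{d\log(e/x^2)}\,dx\le C\sqrt{dt}.\qquad\square$$

### A.4 Proof of Corollary 1

If $\alpha=1$, then $\widehat\theta=\mathrm{EDO}$ and the ratio is at most $\rho$. For a max-closed class, this case means $\rho^2\le D$, so $\rho^2\log2\le D\log(1+\rho^2/D)$. For a general class it means $\rho\le D$. The claim follows in both cases.

If $\alpha<1$, apply (4) to an optimal weight. Since $\mathrm{bias}^+=|\mathrm{bias}|$ and $\alpha\rho\le\Lambda$, the ratio is at most $Cc_0\Lambda$.

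For a max-closed class, $\ell=\log(e\rho/\sqrt D)$ is at most $C\log\rho$ and at most $C\log(1+\rho^2/D)$. For a general class, $D<\rho$ and $\Lambda=D+\log(e\rho/D)\le C\min\{\rho,D+\log\rho\}$. $\square$

### A.5 Proof of Corollary 2

We have $\widehat\sigma=O_P(\sigma)$ and

$$\widehat{\mathrm{ATE}}(w)-\mathrm{EDO}=\mathrm{bias}(w)+O_P\{\sigma+\mathrm{Var}(w)^{1/2}\}.$$

Thus the probability $p_n$ that the final switch does not occur tends to zero. By Lemma 4,

$$\|\widehat\theta-\mathrm{EDO}\|_2\le\lambda_0(\sigma\sqrt{p_n}+\|\delta\|_2)=o(\sigma).\qquad\square$$

### A.6 Proof of Theorem 2

***Upper bounds.*** Put $\eta^2=4/\rho\le2$. In $\mathcal G_\rho$, we have $\theta=\mathbb Eb(S)$ and $Z^{(e)}(w)=2AR-2w(S)(1-A)R$. Conditioning on $(S,A)$ for the lower bound and using second moments for the upper bound,

$$\frac{2\eta^2+2\mathbb Ew^2}n\le\mathrm{Var}(w)\le\frac{3\eta^2+4\mathbb Ew^2}n,\qquad\sigma^2\le\frac{2\eta^2+4}n.\tag{14}$$

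Therefore $\sigma^2/\min_w\mathrm{MSE}(w)\le1+\rho/2\le\rho$, which is the upper bound in (iii).

Since $r^{(h)}=0$, we may take $c_0=1$. We also have $V(0)\le(3\eta^2+\theta^2)/n$, while the event $A=1$ alone gives $V(w)\ge(2\eta^2+\theta^2/2)/n$. Thus $V(0)\le2\min_wV(w)$.

Finally, $\chi\le3$, $\tau\le Cn^{-2/3}$ and $\sigma^2\ge2/n$. Hence $\varepsilon^2\le\sigma^2/\rho$ for large $n$, uniformly over the family. Corollary 1 and Proposition 1 give the upper bounds in (i) and (ii).

***A constrained risk inequality.*** Fix the context distribution and a shift $b_0$. Let $g$ follow a finitely supported prior on functions with $0\le g\le1$, $|b_0+g|\le1$ and $\mathbb E_Sg(S)=\Delta$. The likelihood ratios $L_g$ of $b_0+g$ against $b_0$ satisfy

$$\mathbb E_{b_0}L_gL_{g'}=\big\{1+\tfrac12\mathbb E_S(e^{gg'}-1)\big\}^n\le\exp(n\mathbb E_Sgg').$$

Let $I$ be the mean of the right side over independent draws $g,g'$. Let $\theta_0$ be the ATE at $b_0$. By Cauchy–Schwarz, the mean of $\check\theta-\theta_0$ under the mixture is at most $(I\,\mathrm{MSE}_{b_0})^{1/2}$. The ATE under each alternative is $\theta_0+\Delta$. Every estimator therefore satisfies

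$$\Delta\le(I\,\mathrm{MSE}_{b_0})^{1/2}+\max_g\mathrm{MSE}_{b_0+g}^{1/2}.\tag{15}$$

All shifts used below meet the size restrictions once $n$ is large.

Take $K$ equally likely contexts, $b_0=0$ and $g=\sqrt{\beta K/n}\,\mathbb I_Q$, where $Q$ is a random set of size $m$. Then

$$\Delta^2=\frac{\beta m^2}{nK},\qquad I=\mathbb Ee^{\beta|Q\cap Q'|}.$$

Suppose that $\mathcal W$, restricted to these contexts, contains $0$ and every $\mathbb I_Q$ in the support of the prior. These weights are unbiased under the respective shifts. By (14), the oracle MSE is at most $12/(n\rho)$ at $b=0$, and at most $(12/\rho+4m/K)/n$ at each alternative. Squaring (15) gives

$$\Gamma^*\ge\frac{\beta m}{48\{1+IK/(\rho m)\}}.\tag{16}$$

The choice $K=m=1$ and $\beta=\log(e\rho)$ shows that every class containing $0$ and $1$ has

$$\Gamma^*\ge c\log(e\rho).\tag{17}$$

If $Q$ is uniform among sets of size $m$, then $|Q\cap Q'|$ is hypergeometric. Its moment generating function is at most that of a binomial variable with parameters $m$ and $m/K$ [22]. For $\beta=1$, this gives

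$$I\le\{1+(e-1)m/K\}^m\le e^{2m^2/K}.\tag{18}$$

***Lower bound in (i).*** Use $K=\min(d,\lfloor\rho^2\rfloor)$ shattered contexts. Put $y=\rho/\sqrt K\ge1$, and take the uniform prior with

$$\beta=1,\qquad m=\min\Big\{K,\Big\lceil\tfrac12\sqrt{K\log(ey)}\Big\rceil\Big\}.$$

Then $m\ge\sqrt K/2$, and (18) gives $I\le e^5y$. Thus $IK/(\rho m)\le2e^5$, and (16) gives $\Gamma^*\ge cm$.

If $K\ge\log(ey)$, this is at least $c\sqrt{K\log(ey)}$. Otherwise (17) gives the same bound. For either possible value of $K$, we have $2K\log(ey)\ge d\log(1+\rho^2/d)$. Combining with (17) proves (i).

***Lower bound in (ii).*** If $\log M<2$, use the class $\{0,1\}$ and (17). Otherwise put $m=\lfloor\min(\rho,\log M-1)\rfloor$, $K=m^2$ and $L=\lceil e^m\rceil$. Draw $Q_1,\dots,Q_L$ independently and uniformly among sets of size $m$. By (18),

$$\mathbb E\Big[L^{-2}\sum_{i,j}e^{|Q_i\cap Q_j|}\Big]\le e^m/L+e^2\le1+e^2.$$

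Fix a realization for which the average is at most $1+e^2$. Let $\mathcal W=\{0,1,\mathbb I_{Q_1},\dots,\mathbb I_{Q_L}\}$, which has at most $e^m+3\le M$ members.

Take the uniform prior on $Q_1,\dots,Q_L$ and $\beta=1$. Then $IK/(\rho m)\le1+e^2$, so (16) gives $\Gamma^*\ge c\min(\rho,\log M)$. Combining with (17) proves (ii).

***Lower bound in (iii).*** Give contexts 1 and 2 probabilities $1/\rho$ and $1-1/\rho$. Let $\mathcal W=\{0,\mathbb I_{\{1\}},1\}$ and $\Delta=n^{-1/2}$, and take

$$b_0=-\rho\Delta\,\mathbb I_{\{1\}},\qquad g=\frac\Delta{1-1/\rho}\,\mathbb I_{\{2\}}.$$

Then $I\le e^2$. The weight $\mathbb I_{\{1\}}$ is unbiased at $b_0$, and the weight $0$ is unbiased at $b_0+g$. By (14), both oracle MSEs are at most $16/(n\rho)$. Now (15) gives $\Gamma^*\ge\rho/\{16(e+1)^2\}$.

***Proof of (iv).*** Take $b_0=0$ and $g\equiv\Delta=\sqrt{\log(1/\alpha)/n}$, so that $I=1/\alpha$. By (15), the root MSE at $g$ is at least $\Delta-\sigma_{b=0}$. Since $\sigma_{b=0}^2=(2\eta^2+2)/n$, (14) gives $\sigma_{b=0}\le\sigma_{b=g}\le3/\sqrt n$. The claim follows. $\square$

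## B Limitation

The constants, including $\kappa$, have not been optimized, and no numerical experiments are reported. The improvement over (1) concerns settings where historical data can reduce the variance by a large factor. It is not a pointwise improvement at every shift, which Theorem 2(iv) rules out when the gain is large.

As in the corollaries of [1], the weight class is finite and the nuisance functions are fixed. Under Proposition 1(ii) or (iii), the size of the class enters only logarithmically, through the lower-order term $\varepsilon$. Direct evaluation of (3) requires $M^2$ weighted estimates, so large classes would need algorithms that exploit their structure.
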